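# Concave programming for nearly sparsest separation of high-dimensional random points

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $m$ labeled points in $R^n$, we study the search for a separating hyperplane with the fewest nonzero coefficients. A standard heuristic replaces the zero-norm by a concave function and applies the Frank-Wolfe algorithm. We prove an approximation guarantee for this heuristic when $n\ge m$ and the points are drawn independently from an isotropic log-concave distribution. With high probability the guarantee holds simultaneously for all labelings in which each class has at least $m/10$ points. Suppose that the optimum is $k$, that the penalty is exponential, logarithmic or an inverse power, and that its scale parameter is of order $\sqrt k$. Started at the origin, the algorithm then reaches a separator with $O(k\log^3n)$ nonzero coefficients after $O(\log\log m)$ linear programs. For Gaussian points with $n\ge m^2$ the bound is $O(k\log n)$. In contrast, the $\ell_1$ solution has at least a constant times $(m/\log n)^{2/3}$ nonzero coefficients, even when $k=1$. In the same setting we bound the prediction error, find the growth exponent of the support for the power penalties, and give a condition under which the exponential penalty finds an exact optimum.

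**Keywords** Zero-norm · Concave optimization · Frank-Wolfe algorithm · Feature selection · One-bit compressed sensing

## 1 Introduction

Given points $a_1,\dots,a_m\in R^n$ with labels $y\in\{-1,1\}^m$, we look for a hyperplane that separates the two classes using few features. The problem is

$$\min_{w\in R^n,\ \theta\in R}\ \|w\|_0\qquad\text{s.t.}\quad y_i(a_i^Tw+\theta)\ge1,\quad i=1,\dots,m. \tag{1}$$

We write $P(y)$ for its feasible set and $\mathrm{OPT}(y)$ for its value. In the worst case the problem is hard even to approximate [1].

The convex approach minimizes $\|w\|_1$ over $P(y)$. The concave approach, introduced by Mangasarian [11] and tested in [3], considers

$$\min_{(w,\theta)\in P(y)}\ F(w)=\sum_{j=1}^n\varphi(\alpha|w_j|), \tag{2}$$

where $\varphi$ is concave and increasing and $\alpha>0$. It applies to (2) the Frank-Wolfe algorithm with unit stepsize, also known as reweighted $\ell_1$ minimization [5].

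Rinaldi, Schoen and Sciandrone [16] examined four penalties: the exponential, the logarithm, a power $p\in(0,1)$ and an inverse power. They proved that, for extreme parameter values, some global minimizer of (2) solves (1). The algorithm, however, is only known to stop at a stationary point. Their experiments indicate that this point is very sparse. On a data set with $m=62$ and $n=2000$, the $\ell_1$ solution had 57 features and the best concave run had 6. They left the generalization ability of the classifier for future work.

We bound the zero-norm of the point that the algorithm actually computes. The points are independent, isotropic and log-concave, and $n\ge m$. The labels may be chosen after seeing the points, provided that each class has at least $m/10$ of them. The algorithm starts at $w=0$. Put $\Gamma=\ln^3n$ in general, and $\Gamma=\ln n$ for Gaussian points with $n\ge m^2$. The following statements hold with high probability, where $k=\mathrm{OPT}(y)$.

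- For the exponential, logarithmic and inverse power penalties, $O(\log\log m)$ iterations give a separator with $O((\alpha^2+k^2/\alpha^2)\Gamma)$ features. Trying $O(\log m)$ values of $\alpha$ approximates (1) within a factor $O(\Gamma)$.
- For $\alpha$ of order $\sqrt k$, this separator disagrees with a sparsest one on a new point with probability $O(k\Gamma/m)$.
- Every $\ell_1$ solution has at least a constant times $(m/\ln n)^{2/3}$ features.
- For the power $p$, with $k$, $\alpha$, $p$ fixed and $\ln n=m^{o(1)}$, the algorithm ends with $m^{2p/(1+2p)+o(1)}$ features.

For Gaussian systems of equations, the $\ell_1$ norm already recovers all sufficiently sparse solutions [4]. For the inequalities in (1) it loses a polynomial factor, and concave programming reduces this loss to a power of $\ln n$.

The closest earlier results concern estimation error. For Gaussian data, the error of the $\ell_1$ classifier decays like $m^{-1/3}$ up to logarithms [6], and Stojanovic, Donhauser and Yang [17] showed that sparsity of the target does not improve this rate. In one-bit compressed sensing with Gaussian measurements, every consistent $k$-sparse vector has error $O((k/m)\log(mn/k))$, and the order $k/m$ cannot be improved for large $m$ [8]. The linear program of [15] has a slower guaranteed rate. Binary iterative hard thresholding attains $k/m$ up to logarithmic factors, uniformly over the targets [12], but is not guaranteed to return a feasible point of (1). For log-concave data, a fixed sparse halfspace can be learned efficiently with fresh samples in each round [19].

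The idea that each reweighting contracts the error comes from the analysis of multi-stage convex relaxation [7, 20]. That analysis relies on the curvature of a loss function, which (1) does not have. We know of no earlier approximation guarantee for the concave approach to (1).

In Sect. 2 we introduce deterministic conditions on the points and derive a primal and a dual estimate for weighted $\ell_1$ problems. In Sect. 3 we describe the penalties and prove the lower bound. In Sect. 4 we analyze the Frank-Wolfe algorithm. In Sect. 5 we verify the conditions for random points and state the main result, Theorem 2. The known facts that we use are collected in the Appendix.

## 2 Results on regular sets of points

For real $K\ge1$, a vector is *$K$-sparse* if it has at most $K$ nonzero entries. A *$K$-plane* is an affine function $h(x)=u^Tx+\theta_0$ with $u$ a $K$-sparse vector and $\|u\|_2=1$. It *realizes* $y$ if $y_ih(a_i)>0$ for all $i$. A labeling, or a plane, is *balanced* if it is positive at $m/10$ or more of the points and negative at $m/10$ or more of them.

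Fix numbers $B\ge1$ and $L\ge\Lambda\ge1$, and put

$$\kappa=\frac L\Lambda,\qquad \tau_K=\frac{KL}m,\qquad \bar K=\frac m{BL},\qquad D_K=\{v:\|v\|_2\le1,\ \|v\|_1\le\sqrt K\}.$$

For random points, $B$ will be an absolute constant and $L$ will be of order $\ln n$.

**Assumption 1** *The points have the following properties.*

(A1) *For $1\le K\le2m$, every $K$-plane $h$ and every $v\in D_K$,*
$$\sum_{i=1}^m\Big(2+|a_i^Tv|-\frac{|h(a_i)|}{\tau_K}\Big)_+\le Bm\tau_K.$$

(A2) *For $1\le K\le\bar K$, every balanced $K$-plane $h$ with normal $u$, every $K$-sparse $z\perp u$ and every $b\in R$, at least $m\tau_K/B$ indices $i$ satisfy*
$$|h(a_i)|\le\tau_K,\qquad \operatorname{sgn}(h(a_i))\,(a_i^Tz+b)\le-\frac{\|z\|_2+|b|}B.$$

(A3) *For $1\le K\le\bar K$, every $\lambda\in R^m$ and every index set $I$ with $|I|\le\Lambda K$,*
$$\sum_{i\in I}|\lambda_i|\le\frac14\|\lambda\|_1+B\sqrt K\,\Big\|\sum_{i=1}^m\lambda_ia_i\Big\|_\infty.$$

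(A4) *If $w\ne0$ and $\theta\in R$, at most $\|w\|_0+1$ indices satisfy $|a_i^Tw+\theta|=1$.*

Conditions (A1) and (A2) say that thin slabs around sparse hyperplanes contain neither too many nor too few points. Condition (A3) is a variant of the quotient property of Wojtaszczyk [18].

Throughout Sects. 2–4, Assumption 1 holds, $y$ is balanced, and $h(x)=u^Tx+\theta_0$, with $\|u\|_2=1$, realizes $y$. We write $S$ for the support of $u$ and $k=|S|$.

A vector $w$ is *$K$-compressible* if there is a set $J\supseteq S$ with

$$|J|\le\frac K2,\qquad \sum_{j\notin J}|w_j|\le\frac{\sqrt K}{4B^2}.$$

Our first estimate says that a compressible feasible point is close to a large multiple of $h$ and has few active constraints.

**Proposition 1** *Let $(w,\theta)\in P(y)$, where $w$ is $K$-compressible and $K\le\bar K$. Put $W=u^Tw$. Then*

$$W\tau_K\ge\frac12,\qquad \|w-Wu\|_2+|\theta-W\theta_0|\le BW\tau_K, \tag{3}$$

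*and at most $2B^2KL$ constraints of (1) are active at $(w,\theta)$.*

*Proof* Write $\tau=\tau_K$ and $\delta=1/(4B^2)$. Enlarge $J$ by the $\lfloor K/2\rfloor$ remaining entries of $w$ of largest modulus, or by all of them if there are fewer. Let $d$ be the part of $w$ outside the enlarged set. Then $\|d\|_1\le\delta\sqrt K$ and $\|d\|_\infty\le2\delta/\sqrt K$. Hence $\|d\|_2\le2\delta$ and $2B^2d\in D_K$. We have

$$w=Wu+z+d,\qquad\theta=W\theta_0+b,$$

where $z$ is $K$-sparse and orthogonal to $u$.

Let $I$ be the set of indices given by (A2) for $z$ and $b$. For $i\in I$, feasibility gives

$$1\le W_+\tau-\frac{\|z\|_2+|b|}B+|a_i^Td|.$$

By (A1) with $v=2B^2d$ we have $\sum_{i\in I}|a_i^Td|\le m\tau/(2B)\le|I|/2$. Averaging over $I$ shows that $W>0$ and

$$W\tau\ge\frac12+\frac{\|z\|_2+|b|}B. \tag{4}$$

Since $\|d\|_2\le1/2$, this proves (3).

If constraint $i$ is active, then $W|h(a_i)|\le1+|b|+|a_i^T(z+d)|$. By (4),

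$$1+|b|\le2BW\tau,\qquad z+d\in\big(\|z\|_2+\tfrac12\big)D_K\subseteq BW\tau D_K.$$

Thus there is $v\in D_K$ such that $|h(a_i)|\le2B\tau(1+|a_i^Tv|)$ for every active $i$. Apply (A1) with $2BK\le2m$ in place of $K$. Each active index contributes at least 1 to the sum, so there are at most $2B^2m\tau=2B^2KL$ of them. □

For weights $\omega\in(0,1]^n$ consider the linear programming problem

$$T(\omega)=\min_{(w,\theta)\in P(y)}\ \sum_j\omega_j|w_j| \tag{5}$$

and its dual

$$T(\omega)=\max\Big\{\sum_i\lambda_i:\ \lambda\ge0,\ \sum_i\lambda_iy_i=0,\ \Big|\sum_i\lambda_iy_ia_{ij}\Big|\le\omega_j\ \ \forall j\Big\}. \tag{6}$$

Put $\rho(\omega)=\sum_j\omega_j|u_j|$. The second estimate bounds $T(\omega)$ without reference to the margin of $h$, which may be arbitrarily small.

**Proposition 2** *If $B\kappa k\le K\le\bar K$, then*

$$T(\omega)\le2B\Big(\sqrt K+\frac{\kappa\rho(\omega)}{\tau_K}\Big).$$

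*Proof* Let $\lambda$ solve (6). Its constraints give

$$\sum_i\lambda_i|h(a_i)|=\sum_i\lambda_iy_i(a_i^Tu+\theta_0)\le\rho(\omega).$$

Set $K'=K/(B\kappa)\ge k$ and $I=\{i:|h(a_i)|\le\tau_{K'}\}$. By (A1) with $v=0$, we have $|I|\le BK'L=\Lambda K$. Applying (A3) to the vector $(\lambda_iy_i)_i$, we obtain

$$T(\omega)=\sum_{i\in I}\lambda_i+\sum_{i\notin I}\lambda_i\le\frac{T(\omega)}4+B\sqrt K+\frac{\rho(\omega)}{\tau_{K'}}.$$

The claim follows because $\tau_{K'}=\tau_K/(B\kappa)$. □

## 3 Concave formulations and their stationary points

**Assumption 2** *The function $\varphi:[0,\infty)\to R$ is concave and continuously differentiable, $\varphi(0)=0$, and for some $p\in[0,1]$*

$$e^{-s}\le\varphi'(s)\le(1+s)^{p-1}\qquad\forall s\ge0.$$

Up to additive constants and positive factors, this covers all the objective functions of [16].

| Penalty of $x=\lvert w_j\rvert$ | $\varphi'(s)$ | $\alpha$ | Exponent |
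|---|---|---|---|
| $1-e^{-\alpha x}$ | $e^{-s}$ | $\alpha$ | $0$ |
| $\ln(x+\epsilon)$ | $(1+s)^{-1}$ | $1/\epsilon$ | $0$ |
| $-(x+\epsilon)^{-q}$, $q\ge1$ | $(1+\frac s{q+1})^{-q-1}$ | $(q+1)/\epsilon$ | $0$ |
| $(x+\epsilon)^p$, $0<p<1$ | $(1+s)^{p-1}$ | $1/\epsilon$ | $p$ |
| $x$ | $1$ | any | $1$ |

Linearizing (2) at $w$ gives problem (5) with the weights $\omega_j(w)=\varphi'(\alpha|w_j|)$. A feasible point is *stationary* if it solves this problem. Define

$$\beta=\max\Big\{\alpha,\ \sqrt k,\ \big(k\alpha^{p-1}m^p\big)^{1/(1+2p)}\Big\}. \tag{7}$$

For $p=0$ this is $\max\{\alpha,k/\alpha\}$, which does not depend on $m$.

The next proposition shows that a compressible feasible point makes $u$ cheap in the following linear program.

**Proposition 3** *Let Assumption 2 hold and let $(w,\theta)\in P(y)$, where $w$ is $K$-compressible and $\beta^2\le K\le\bar K$. Then $\rho(\omega(w))\le6B\beta\tau_K$.*

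*Proof* Write $\tau=\tau_K$, so that $\tau\ge\beta^2/m$. If $j\in S$ and $|w_j|\ge W|u_j|/2$, then $|u_j|\le1$, (3) and (7) give

$$\omega_j(w)|u_j|\le\Big(\frac{\alpha W}2\Big)^{p-1}\le\Big(\frac{4\tau}\alpha\Big)^{1-p}\le4\tau\,\alpha^{p-1}m^p\beta^{-2p}\le\frac{4\beta\tau}k.$$

For the other $j\in S$ we have $|u_j|\le2|w_j-Wu_j|/W$. By (3) these indices contribute at most $2\sqrt k\,B\tau$ in total. Hence $\rho(\omega(w))\le(4+2B)\beta\tau$. □

For the power penalties and for the $\ell_1$ norm, the dependence on $m$ in (7) cannot be avoided.

**Proposition 4** *Let $\varphi'(s)=(1+s)^{p-1}$ with $0<p\le1$. Every stationary point of (2) satisfies*

$$\|w\|_0\ge\frac1{4B^2(1+\alpha)^2}\Big(\frac mL\Big)^{2p/(1+2p)}.$$

*Proof* Let $N=\|w\|_0$. Since both labels occur, $N\ge1$. The claim is immediate if $m<L$ or $2N>\bar K$, so assume that $2N\le\bar K$.

Put $V=\|w\|_2$. The function $(w^Tx+\theta)/V$ is a balanced $N$-plane with modulus at least $1/V$ at every $a_i$. By (A2) with $z=0$ and $b=0$, we get $V\ge m/(NL)\ge1$. Stationarity then gives

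$$T(\omega(w))=\sum_j\omega_j(w)|w_j|\ge V(1+\alpha V)^{p-1}\ge\frac{V^p}{1+\alpha}.$$

By (A4) and complementary slackness, a solution of (6) has at most $2N$ nonzero entries. Condition (A3) with $K=2N$ yields $T(\omega(w))\le\frac43B\sqrt{2N}\le2B\sqrt N$. Therefore $(m/(NL))^p\le2B(1+\alpha)\sqrt N$, and the claim follows. □

## 4 The Frank-Wolfe algorithm on regular sets of points

As in [11, 16], problem (5) is written as a linear program by adding variables that bound each $|w_j|$. Vertex solutions refer to that program.

**Frank-Wolfe algorithm with unit stepsize**

1. Set $w^0=0$.
2. For $t=0,1,\dots$: if $t\ge1$ and $(w^t,\theta^t)$ is stationary, stop. Otherwise let $(w^{t+1},\theta^{t+1})$ be a vertex solution of (5) with $\omega=\omega(w^t)$.

The algorithm stops after finitely many iterations [11], and we extend the sequence by repeating its last term. Put $T_{t+1}=T(\omega(w^t))$ and $\psi(s)=\varphi(s)-s\varphi'(s)$. Concavity gives

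$$F(w^{t+1})\le\sum_j\psi(\alpha|w_j^t|)+\alpha T_{t+1}. \tag{8}$$

For $t\ge1$ the point $(w^t,\theta^t)$ is feasible, so the right-hand side is at most $F(w^t)$. Also, $\varphi(s)\le s$ and $\varphi'(s)\ge1-s$ imply that $\psi(s)\le\min\{\varphi(s),s^2\}$.

At a vertex solution, $\|w\|_0$ is at most the number of active constraints of (1). Otherwise some nonzero direction supported on the support of $w$ would preserve these constraints, and a small move along it would be feasible in both senses.

Let $\bar t=1+\lceil2\log_2\log_2m\rceil$.

**Theorem 1** *There is a constant $C_*\ge4$, depending only on $B$, with the following property. Let Assumptions 1 and 2 hold and put $K_*=C_*\kappa^2\beta^2$. Then*

$$\|w^t\|_0\le2B^2K_*L\qquad\forall t\ge\bar t.$$

*If $K_*\le\bar K$, these iterates are also $K_*$-compressible.*

*Proof* If $K_*>\bar K$, then $\|w^t\|_0\le m<BK_*L$. Assume therefore that $K_*\le\bar K$. Below, "for large $C_*$" refers to a threshold that depends only on $B$.

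Define

$$J_t=S\cup\{j:\alpha|w_j^t|>1\},\quad\rho_t=\rho(\omega(w^t)),\quad W_t=u^Tw^t,\quad E_t=\|w^t-W_tu\|_2.$$

Set $K_0=\bar K$, and for $t\ge1$ set

$$Q_t=(11B^2T_t)^2,\qquad K_t=\max\{K_*,Q_t\}.$$

We prove by induction that

$$K_t\le\bar K,\qquad\rho_t\le6B\beta\tau_{K_t},\qquad|J_t|\le K_*/2. \tag{9}$$

For $t=0$ this holds because $\rho_0\le\sqrt k$, $\tau_{\bar K}=1/B$ and $J_0=S$. Suppose that it holds up to index $t$.

*Step 1: contraction.* Let $K=(\kappa\beta K_t)^{2/3}$. Since $K_t\ge K_*$, for large $C_*$ we have $B\kappa k\le K\le K_t$. Proposition 2 and (9) give

$$T_{t+1}\le2B\Big(\sqrt K+\frac{6B\kappa\beta K_t}K\Big)\le14B^2(\kappa\beta K_t)^{1/3}.$$

Consequently, for large $C_*$,

$$Q_{t+1}\le\tfrac12K_*^{1/3}K_t^{2/3}. \tag{10}$$

In particular $K_{t+1}\le K_t\le\bar K$. Outside $J_t$ the weights $\omega_j(w^t)$ are at least $1/e$, so

$$\sum_{j\notin J_t}|w_j^{t+1}|\le eT_{t+1}\le\frac{\sqrt{K_{t+1}}}{4B^2}.$$

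Thus $w^{t+1}$ is $K_{t+1}$-compressible, and Proposition 3 gives the required bound on $\rho_{t+1}$. It remains to bound $|J_{t+1}|$.

*Step 2: the case $Q_{t+1}>K_*$.* Write $T=T_{t+1}$ and $\tau=\tau_{K_{t+1}}$. Let

$$K'=\Big(\frac T{4B}\Big)^2=\frac{K_{t+1}}{(44B^3)^2}.$$

For large $C_*$ we have $B\kappa k\le K'\le\bar K$. Proposition 2 gives $T\le T/2+2B\kappa\rho_t/\tau_{K'}$, that is,

$$\rho_t\ge\frac{T\tau}{C_1\kappa},\qquad C_1=4B(44B^3)^2.$$

Keep only the indices of $S$ in the objective of (5), and use (3). This gives

$$T\ge W_{t+1}\rho_t-\sqrt k\,E_{t+1}\ge W_{t+1}\tau\Big(\frac T{C_1\kappa}-B\beta\Big).$$

In the present case $T\ge\sqrt{C_*}\,\kappa\beta/(11B^2)$. For large $C_*$ the last bracket is therefore at least $T/(2C_1\kappa)$, whence $W_{t+1}\tau\le2C_1\kappa$. With (3) and $\tau_{K_*}\le\tau$, we obtain for $r=t+1$

$$0\le W_r\tau_{K_*}\le2C_1\kappa,\qquad E_r\le2BC_1\kappa. \tag{11}$$

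It follows that, for large $C_*$,

$$|J_{t+1}|\le k+\alpha^2E_{t+1}^2\le(1+4B^2C_1^2)\kappa^2\beta^2\le K_*/2.$$

*Step 3: the case $Q_{t+1}\le K_*$.* Here we have no upper bound on $W_{t+1}$, and we use the descent of $F$ instead. Let $r\le t$ be the last index such that $r=0$ or $Q_r>K_*$. Then (11) holds for $r$, trivially if $r=0$ and by Step 2 otherwise. Moreover $Q_{r+1}\le K_*$, so $T_{r+1}\le\sqrt{K_*}$.

Write $w=w^{t+1}$. By (8) and the bounds on $\psi$,

$$F(w)\le F(w^{r+1})\le\sum_{j\in S}\varphi(\alpha|w_j^r|)+\alpha^2E_r^2+\alpha\sqrt{K_*}.$$

Concavity gives $\varphi(\alpha|w_j^r|)\le\varphi(\alpha|w_j|)+\alpha\omega_j(w)|w_j^r|$. Since $K_{t+1}=K_*$, Step 1 and (11) yield

$$\sum_{j\in S}\omega_j(w)|w_j^r|\le W_r\rho_{t+1}+\sqrt k\,E_r\le14BC_1\kappa\beta.$$

Combining these inequalities and cancelling the terms of $F(w)$ with $j\in S$, we get

$$\sum_{j\notin S}\varphi(\alpha|w_j|)\le\big(14BC_1+4B^2C_1^2+\sqrt{C_*}\big)\kappa^2\beta^2.$$

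Each index of $J_{t+1}\setminus S$ contributes at least $\varphi(1)\ge1-1/e>1/2$ to the left-hand side. The coefficient on the right grows only like $\sqrt{C_*}$, so $|J_{t+1}|\le K_*/2$ for large $C_*$. This completes the induction.

*Step 4: conclusion.* Put $x_t=\log_2(K_t/K_*)$. Then $x_0\le\log_2m$, and (10) gives $x_{t+1}\le\max\{0,\frac23x_t-1\}$. Hence $x_{\bar t-1}\le1$, and $x_t=0$ for $t\ge\bar t$. By Step 1 these iterates are $K_*$-compressible. They are vertex solutions, so Proposition 1 bounds their zero-norm. □

If the coefficients of $h$ are not too small, one more iteration with the exponential penalty solves (1) exactly.

**Proposition 5** *Let $\varphi(s)=1-e^{-s}$ and $\tau=\tau_{K_*}$. Put $\mu=\min_{j\in S}|u_j|$, $\gamma=\min_i|h(a_i)|$ and $M=\max_{i,j}|a_{ij}|$. Assume that*

$$\mu\ge4B\tau,\qquad\exp\Big(\frac{\alpha\mu}{4\tau}\Big)>\frac{M\sqrt k}\gamma.$$

*Then every solution of (1) has support $S$, and $w^t$ has support $S$ for all $t>\bar t$.*

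*Proof* The first condition implies that $K_*\le\bar K$. By (3), every feasible $K_*$-compressible vector satisfies

$$|w_j|\ge\tfrac34W\mu\quad(j\in S),\qquad|w_j|\le\tfrac14W\mu\quad(j\notin S),\qquad W\ge\frac1{2\tau}. \tag{12}$$

A $k$-sparse vector is $K_*$-compressible, because $2k\le K_*/2$. Hence every feasible $k$-sparse vector has support $S$.

Let $t\ge\bar t$, $\omega=\omega(w^t)$ and $\bar\omega=\max_{j\in S}\omega_j$. By (12), $\omega_j\ge\bar\omega\exp(\alpha\mu/(4\tau))$ for $j\notin S$. Consider (5) with $w$ restricted to the support $S$. The point $(u,\theta_0)/\gamma$ is feasible, so a dual solution $\lambda$ of this restricted problem has $\|\lambda\|_1\le\bar\omega\sqrt k/\gamma$. For $j\notin S$ we obtain

$$\Big|\sum_i\lambda_iy_ia_{ij}\Big|\le\frac{M\bar\omega\sqrt k}\gamma<\omega_j.$$

Thus $\lambda$ also solves (6), and complementary slackness gives $w_j^{t+1}=0$ outside $S$. By (12), $w^{t+1}_j\neq0$ for all $j\in S$. □

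## 5 Random data

A distribution on $R^n$ is *isotropic log-concave* if it has a log-concave density, mean zero and identity covariance. In this section $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

**Proposition 6** *There are absolute constants $B,C_0\ge1$ with the following property. Let $n\ge m\ge2$, and let $a_1,\dots,a_m$ be independent samples of an isotropic log-concave distribution. With probability at least $1-C/n$, we have $\max_i\|a_i\|_2\le C\sqrt n$ and Assumption 1 holds with $L=C_0\ln n$ and $\Lambda=1$. If the distribution is standard Gaussian and $n\ge m^2$, the same is true with $\Lambda=L$.*

*Proof* We choose first $C_0$ and then $B$ sufficiently large. We may assume that $n$ exceeds any fixed constant. The norm bound follows from fact (F2) of the Appendix, and the net arguments below are carried out on this event. It suffices to prove (A1) and (A2) for integer $K$, since rounding $K$ up in (A1) and down in (A2) costs a factor 2 in $B$.

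*Condition* (A1). Fix a plane $h$ with unit normal $u$, a vector $v$ with $\|v\|_2\le2$, and $\tau>0$. For a sample $a$ put $X=(2+|a^Tv|-|h(a)|/\tau)_+$.

Project onto a two-dimensional subspace containing $u$ and $v$. In the annulus $r-1\le\|x\|_2<r$ we have $X\le2+2r$, and the part where $X>0$ has area at most $8\tau r(1+r)$. Summing over $r=1,2,\dots$ with the density bound in (F1), we get, for a small enough $c$,

$$E\big[e^{cX}\mathbf 1_{X>0}\big]\le C\tau. \tag{13}$$

Take $\tau=\tau_K$. Since $Ee^{cX}\le e^{C\tau}$, Markov's inequality shows that the sum in (A1) exceeds $Cm\tau_K$ with probability at most $e^{-m\tau_K}=n^{-C_0K}$.

The sum is convex in $v$, so by (F3) it is enough to consider $K$-sparse $v$ with $\|v\|_2\le2$. As $1/n\le\tau_K\le n$, the sum vanishes for $|\theta_0|>n^C$ and is $n^C$-Lipschitz in $(u,\theta_0,v)$. A net with $n^{CK}$ elements therefore approximates it within $1\le m\tau_K$. These exponents do not depend on $C_0$. For large $C_0$, a union bound over the net and over $K$ proves (A1).

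*Condition* (A2). Here $m\ge KL$ and $\tau_K\le1$. Halfspaces with $K$-sparse normals cut out at most $n^K(2m+1)^{K+1}\le n^{7K}$ subsets of any $2m$ points. By the first inequality in (F4), except with probability $4n^{(7-cC_0)K}$, both open sides of every balanced $K$-plane have probability at least $1/20$.

Fix such a plane $h$, together with $z$ and $b$, and put $g(x)=z^Tx+b$. Project onto a two-dimensional subspace containing $u$ and $z$, and let $f$ be the projected density. By (F1) there is an absolute constant $\delta>0$ such that the convex set $\{f\ge\delta\}$ has probability at least $39/40$ and lies in a disc of radius $C$ about the origin. Its parts on the two sides of the line $h=0$ thus have area at least $c$.

The inradius of a planar convex set is at least its area divided by its perimeter. Hence each of the two parts contains a disc of radius $2r_0$, for an absolute constant $r_0\in(0,1]$. By convexity, $f\ge\delta$ on a disc of radius $2r_0$ whose center $x_0$ satisfies $h(x_0)=0$ and $\|x_0\|_2\le C$.

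Choose orthonormal coordinates $(\xi,\zeta)$ centered at $x_0$ in which $h=\xi$ and $g=\|z\|_2\zeta+g(x_0)$. Suppose that $g(x_0)\ge0$, the other case being symmetric. Since $|b|\le|g(x_0)|+C\|z\|_2$, on the rectangle $-r_0\tau_K\le\xi<0$, $r_0/2\le\zeta\le r_0$ we have $g\ge c(\|z\|_2+|b|)$. Therefore the set

$$\{x:\ -\tau_K\le h(x)<0,\ \ g(x)\ge c(\|z\|_2+|b|)\}$$

has probability at least $\delta r_0^2\tau_K/2$.

This set is an intersection of three halfspaces with $K$-sparse normals. Apply the second inequality in (F4) to the class of such intersections, with $\eta^2=\delta r_0^2\tau_K/8$. Except with probability $4n^{(21-cC_0)K}$, each set of the above form contains at least $\delta r_0^2m\tau_K/4$ sample points. A union bound over $K$ proves (A2).

*Condition* (A3) *with $\Lambda=1$.* For a fixed unit vector $\lambda$, the vector $\sum_i\lambda_ia_i$ is isotropic log-concave. By (F2) its density is at most $C^n$, so for small $c$ its norm is below $2c\sqrt n$ with probability at most $e^{-n}$. The unit vectors of $R^m$ with at most $n/(8\ln n)$ nonzero entries have an $n^{-2}$-net of size at most $e^{n/2}$. The map $\lambda\mapsto\sum_i\lambda_ia_i$ has norm at most $Cn$. Hence, except with probability $e^{-n/2}$,

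$$\Big\|\sum_i\lambda_ia_i\Big\|_2\ge c\sqrt n\,\|\lambda\|_2\qquad\text{whenever }\|\lambda\|_0\le\frac n{8\ln n}. \tag{14}$$

Now let $\lambda$ be arbitrary, let $|I|\le K$, and put $N=\lceil C'K\rceil$. By (F5) there is a vector $\tilde\lambda$ that agrees with $\lambda$ on $I$, has at most $N$ further nonzero entries, and satisfies

$$\Big\|\sum_i(\lambda_i-\tilde\lambda_i)a_i\Big\|_2\le C\|\lambda\|_1\sqrt{n/N}.$$

Since $K\le n/(BL)$, inequality (14) applies to $\tilde\lambda$ if $B\ge8(C'+2)$. It gives

$$\frac c{\sqrt K}\sum_{i\in I}|\lambda_i|\le c\|\tilde\lambda\|_2\le\Big\|\sum_i\lambda_ia_i\Big\|_\infty+\frac{C\|\lambda\|_1}{\sqrt N}.$$

This is (A3) when $C'$ and $B$ are large enough.

*Condition* (A3) *in the Gaussian case.* For a fixed unit vector $\lambda$, the entries of $\sum_i\lambda_ia_i$ are independent standard normal variables. All of them have modulus below $\frac12\sqrt{\ln n}$ with probability at most $\exp(-n^{3/4})$. Since $m\le\sqrt n$, the unit sphere of $R^m$ has an $n^{-2}$-net of size at most $\exp(3\sqrt n\ln n)$. Thus, except with probability $C/n$, we have $\|\sum_i\lambda_ia_i\|_\infty\ge\frac14\sqrt{\ln n}\,\|\lambda\|_2$ for all $\lambda$. For $|I|\le LK$, the Cauchy-Schwarz inequality gives (A3) if $B\ge4\sqrt{C_0}$.

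*Condition* (A4). Suppose that $w$ has support $J\ne\emptyset$ and that $a_i^Tw+\theta=\sigma_i\in\{-1,1\}$ for $|J|+2$ indices. If the signs are not all equal, the square matrix with rows $(a_{i,J},1,\sigma_i)$ is singular. If they are equal, $|J|+1$ of the points $a_{i,J}$ lie on a hyperplane of $R^J$. There are finitely many such events, and each has probability zero. □

We can now state the main result.

**Theorem 2** *Let $n\ge m\ge2$, and let $a_1,\dots,a_m$ be independent samples of an isotropic log-concave distribution. Put $\Gamma=\ln^3n$. If the distribution is standard Gaussian and $n\ge m^2$, put instead $\Gamma=\ln n$.*

*With probability at least $1-C/n$, the following statements hold for every balanced labeling, every plane $h$ that realizes it, every $\alpha>0$ and every $\varphi$ satisfying Assumption 2. Here $u$ is the unit normal of $h$, $k=\|u\|_0$, $\beta$ is given by (7), and the algorithm starts at $w^0=0$.*

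(i) *For all $t\ge\bar t$, we have $\|w^t\|_0\le C\beta^2\Gamma$.*

(ii) *For all $t\ge\bar t$, the signs of $a^Tw^t+\theta^t$ and $h(a)$ differ on a new sample $a$ with probability at most $C\beta^2\Gamma/m$.*

(iii) *Suppose that $\varphi(s)=1-e^{-s}$, that $\min_i|h(a_i)|\ge n^{-2}$, and that every nonzero entry of $u$ has modulus at least*
$$\frac{C\beta^2\Gamma}m\Big(1+\frac{\ln n}\alpha\Big).$$
*Then $(w^t,\theta^t)$ solves (1) for all $t>\bar t$.*

(iv) *If $\varphi'(s)=(1+s)^{p-1}$ with $0<p\le1$, every stationary point satisfies*
$$\|w\|_0\ge c(1+\alpha)^{-2}(m/\ln n)^{2p/(1+2p)}.$$
*In particular, every minimizer of $\|w\|_1$ over $P(y)$ has at least $c(m/\ln n)^{2/3}$ nonzero entries.*

*Proof* We work on the event of Proposition 6, where $\kappa^2L\le C\Gamma$. Statement (i) follows from Theorem 1. Statement (iv) follows from Proposition 4, with $p=\alpha=1$ for the $\ell_1$ norm. Statement (iii) follows from Proposition 5, since $\tau_{K_*}\le C\beta^2\Gamma/m$ and $M\sqrt k/\gamma\le Cn^3$.

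Statement (ii) is trivial if $K_*>\bar K$. Otherwise, by Theorem 1 and (3), there is a unit vector $v$ such that the two signs can differ only when $|h(a)|\le B\tau_{K_*}(1+|a^Tv|)$. By (13) with $\tau=B\tau_{K_*}$, this event has probability at most $C\tau_{K_*}$. □

If $h$ is fixed before the points are drawn, (13) with $v=0$ shows that the margin condition in (iii) holds with probability at least $1-C/n$.

The value of $k$ need not be known in advance.

**Corollary 1** *In the setting of Theorem 2, use the exponential, logarithmic or inverse power penalty. Run $\bar t$ iterations from the origin for each $\alpha\in\{1,2,4,\dots\}$ with $\alpha\le2\sqrt m$, and keep the sparsest result $w$. With probability at least $1-C/n$, for every balanced labeling $y$,*

$$\|w\|_0\le C\,\Gamma\cdot\mathrm{OPT}(y).$$

*Proof* Almost surely every labeling is separable and has $k=\mathrm{OPT}(y)\le m$. One of the values tried satisfies $\sqrt k\le\alpha\le2\sqrt k$. For this value $\beta^2\le4k$, and Theorem 2(i) applies. □

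For example, label the points by splitting the first coordinate at its median, so that $\mathrm{OPT}(y)=1$. For Gaussian points with $n=m^2$, the $\ell_1$ solution has at least $c(m/\ln m)^{2/3}$ features. The exponential penalty with $\alpha=5$, the value used in [3, 16], gives $O(\ln m)$ features. For a fixed power $p$ and fixed $\alpha$, statements (i) and (iv) show that the last iterate has $m^{2p/(1+2p)+o(1)}$ features.

## 6 Conclusions

For $m\le n$ independent isotropic log-concave points, the concave approach with a suitable scale parameter approximates the sparsest separating hyperplane within a polylogarithmic factor. With high probability this holds for all balanced labelings at once, and it requires only $O(\log\log m)$ linear programs for each value of the parameter. On the same data the $\ell_1$ norm can lose a polynomial factor.

Three questions remain open. The first is whether the assumption of balanced classes can be removed. The second concerns very large $\alpha$: our bound grows like $\alpha^2$, so at practical sizes it says nothing about the choice $\epsilon=10^{-9}$ made in [16]. The third concerns the variant in [16] that discards a variable permanently once it vanishes. Our proof does not cover it, because Proposition 2 uses the dual constraints of all $n$ features.

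## Appendix

We list the known results used in Sect. 5.

**(F1)** Orthogonal projections of an isotropic log-concave vector are isotropic log-concave. So is $\sum_i\lambda_ia_i$, when the $a_i$ are independent isotropic log-concave vectors and $\|\lambda\|_2=1$. Every isotropic log-concave density on $R^2$ satisfies $f(x)\le Ce^{-c\|x\|_2}$. See [9].

**(F2)** An isotropic log-concave vector $a\in R^n$ satisfies $\Pr(\|a\|_2\ge C\sqrt n)\le e^{-\sqrt n}$ [13]. Its density is at most $C^n$. This is the slicing theorem [10], in its equivalent form for log-concave measures. Both facts are elementary for Gaussian vectors.

**(F3)** For integer $K$, the set $D_K$ is contained in the convex hull of the $K$-sparse vectors of Euclidean norm at most 2 [15].

**(F4)** Let a class of measurable sets cut out at most $\Pi$ subsets of any $2m$ points. Let $\nu$ be a probability measure and $\nu_m$ the empirical measure of $m$ independent samples. The Vapnik-Chervonenkis inequalities [2] state that

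$$\Pr\Big(\sup_G|\nu(G)-\nu_m(G)|>\eta\Big)\le4\Pi e^{-m\eta^2/8},$$

$$\Pr\Big(\sup_{G:\ \nu(G)>0}\frac{\nu(G)-\nu_m(G)}{\sqrt{\nu(G)}}>\eta\Big)\le4\Pi e^{-m\eta^2/4}.$$

**(F5)** A point in the convex hull of vectors of Euclidean norm at most $r$ lies within $r/\sqrt N$ of an average of $N$ of them, repetitions allowed. This is Maurey's lemma [14].
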